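# Stable Asymptotic Pivots Give Valid Permutation Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit asks whether a model performs equally on groups whose data differ in many other ways. Permutation tests are not exact for such hypotheses, and the standard advice is to permute an asymptotically pivotal statistic. This advice has been justified one class of statistics at a time, mostly through linear expansions. We study it for arbitrary statistics.

We prove a finite-sample bound on the error of the permutation distribution. The bound involves the accuracy of the pivot under i.i.d. sampling and its sensitivity to refreshing or duplicating a small fraction of the records. With a bounded number of groups, it follows that every locally uniform, stable pivot gives an asymptotically valid test, whatever its form or limit law. None of these hypotheses can be dropped, and we find the sharp order of the stability required. Without enough stability, a statistic can be standard normal to within $N^{-100}$ under every pair of distributions, while its permutation test rejects a true null with probability tending to one.

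## 1 Introduction

Models used in lending, hiring and other consequential decisions are routinely audited for disparities between groups. The metrics vary from one audit to the next, and the groups almost never have identical data distributions. An auditor therefore needs a test that accepts any metric and does not mistake an irrelevant difference between groups for unfairness.

DiCiccio, Vasudevan, Basu, Kenthapadi and Agarwal [11] proposed permutation tests for this purpose. They proved validity for studentized differences of AUCs and of false negative rates. For other metrics, their algorithm relies on the principle that an asymptotically pivotal statistic gives an asymptotically valid permutation test. The same principle guides the wider literature [8, 13, 21], and it raises two questions:

- **Can validity be deduced from pivotality without knowing the form of the statistic?** Existing proofs compute the limit of the permutation distribution from an explicit expansion and then observe that it is the pivotal law. A black-box statistic comes with no such expansion.
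- **How much must be assumed in addition to pivotality?** Pivotality concerns an average over datasets, whereas the permutation distribution conditions on a single pooled dataset.

Theorem 1 bounds the error of the permutation distribution of any statistic, at any sample size. Theorem 2 deduces the principle for pivots that are locally uniform and stable, without assuming linearity, differentiability or normality. Theorem 3 shows that stability is automatic for large nonlinear classes. Theorem 4 identifies the sharp order of the stability needed.

Section 2 sets up the problem and shows that the unqualified principle is false. Section 3 gives the positive results, and Section 4 shows that they are sharp. Section 5 reviews related work and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background

We observe independent records $Z_i\sim P_i$, $i=1,\dots,N$, in an arbitrary measurable space. Protected attributes are treated as fixed and are attached to the positions $i$. The positions are divided into strata $B_1,\dots,B_s$ of sizes $N_1,\dots,N_s$. Let $\pi$ be uniform over the permutations that preserve every stratum.

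The usual two-sample problem has one stratum, with $n_A$ records from $P$ and $n_B$ from $Q$. The within-outcome scheme of [11] has two strata after conditioning on the outcomes.

A statistic is any measurable real function $T(z_1,\dots,z_N)$. It may use an independent random seed, as a bootstrap variance estimate does. The seed is redrawn at each evaluation unless we say otherwise. For a map $a$ of indices, write $z\circ a=(z_{a(1)},\dots,z_{a(N)})$. The permutation distribution and p-value are

$$\hat R(t)=\mathbb P\{T(Z\circ\pi)\le t\mid Z\},\qquad \hat p=1-\hat R(T(Z)-).$$

Under the *strong null*, $P_i$ is constant on each stratum, and $\mathbb P(\hat p\le\alpha)\le\alpha$. Under a *weak null*, such as equality of a metric across groups, this guarantee is lost.

Let $J$ be a continuous distribution function, the intended limit of $T$. Put

$$\Delta=\sup_t|\hat R(t)-J(t)|,\qquad\text{so that}\qquad |\hat p-\{1-J(T(Z))\}|\le\Delta. \tag{1}$$

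Let $\bar P_b=N_b^{-1}\sum_{i\in B_b}P_i$ be the mixture in stratum $b$. Let $\mu$ be the law of $N$ independent records, each drawn from the mixture of its stratum.

We also need to measure how much the groups differ. For $i,l\in B_b$, let

$$p_i=\frac{dP_i}{d\bar P_b},\qquad A_{il}=\frac1{N_b}\int p_ip_l\,d\bar P_b .$$

The matrix $A$ is positive semidefinite and doubly stochastic. Take its eigenvalues on the orthogonal complement of the constant vector, and list them for all strata together as $\lambda_1,\lambda_2,\ldots\in[0,1]$. These are the squared canonical correlations between position and record. Define

$$\chi^2=\sum_r\lambda_r,\qquad C_\varepsilon=\prod_r\{1-(1-\varepsilon)\lambda_r\}^{-1/2}.$$

Since $1-(1-\varepsilon)\lambda\ge\varepsilon^\lambda$,

$$C_\varepsilon\le\min\{C_0,\ \varepsilon^{-\chi^2/2}\}. \tag{2}$$

With $g$ groups, each matrix $A$ has rank at most $g$. Hence $\chi^2\le s(g-1)$, however different the groups are.

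We say that the groups *overlap* if $C_0=O(1)$. In the two-sample problem, the only eigenvalue that can be nonzero is

$$1-\int\frac{dP}{d\bar P}\frac{dQ}{d\bar P}\,d\bar P\ \le\ \mathrm{TV}(P,Q).$$

So two fixed distributions overlap unless they are mutually singular.

### 2.2 An Illustrative Example

A construction in the style of Hodges' estimator shows that pointwise pivotality is not enough. Suppose that the records are losses in $[0,1]$, the metric is the mean loss, and $n_A=n_B$. Let $D$ be the Kolmogorov–Smirnov distance between the two samples. If the pooled mean is within $N^{-1/4}$ of $1/2$, set

$$T=\frac{\sum_i(Z_i-1/2)}{\{\sum_i(Z_i-1/2)^2\}^{1/2}}+\frac DN .$$

Otherwise, let $T$ be the studentized difference of means.

For every nondegenerate pair with equal means, $T$ is asymptotically $N(0,1)$. Now suppose that $P\ne Q$ and both means are $1/2$. The displayed formula applies with probability tending to one, and its first term is the same for every permutation. The test then coincides with the permutation Kolmogorov–Smirnov test, so it rejects the true null with probability tending to one.

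### 2.3 Uniform and Stable Pivots

In this example, the normal approximation fails at distributions close to the mixture. Our first quantity measures this kind of failure.

For an integer $K\ge1$, draw an auxiliary population $W$ containing $KN_b$ independent records from each $\bar P_b$. Fill each stratum by sampling with replacement from its population. Let $J_K$ be the resulting distribution function of $T$, given $W$, and define

$$\delta_K^2=\sup_t\mathbb E\{J_K(t)-J(t)\}^2 .$$

No permutation appears in this definition. The function $J_K$ is an ordinary sampling distribution under the strong null.

Suppose that $T\Rightarrow J$ along every sequence of strong nulls approaching the mixtures, in a metric for which empirical distributions are consistent. Then $\delta_K\to0$ for each $K$. This is Beran's classical condition for bootstrap consistency [5].

Our second quantity measures sensitivity. Perturb a dataset in two steps:

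1. **Refresh.** Independently with probability $\varepsilon$, replace each record by a new draw from the mixture of its stratum.
2. **Duplicate.** Give each position $i\in B_b$ an independent tag $I_i$, uniform over $KN_b$ tags reserved for that stratum. Let $j(i)$ be the first position with the same tag as $i$. Replace the data $z$ by $z\circ j$.

The second step overwrites each record with probability at most $1/K$. Let $\tilde Z$ be the result of perturbing $Z\circ\pi$. Using the same seed in both evaluations, define

$$\omega(\varepsilon,K)=\mathbb E\,\big|J(T(Z\circ\pi))-J(T(\tilde Z))\big| .$$

This is the mean change in the asymptotic p-value when an expected fraction of at most $\varepsilon+1/K$ of the records is altered.

## 3 Permutation Tests for Arbitrary Statistics

### 3.1 A Finite-Sample Inequality

**Theorem 1.** *For every statistic $T$, all $P_1,\dots,P_N$, every continuous distribution function $J$, every $\varepsilon\in(0,1]$ and every integer $K\ge1$,*

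$$\mathbb E\,\Delta^2\ \le\ 2\,\omega(\varepsilon,K)+2\,C_\varepsilon\,\delta_K^{\,\varepsilon/\log(eK)} .$$

*In the two-sample problem, $C_\varepsilon\le\max\{\varepsilon,\,1-\mathrm{TV}(P,Q)\}^{-1/2}$.*

The bound has no explicit dependence on the sample size or on the dimension of the records.

Suppose that $T$ has exactly the law $J$ under every strong null. Then $\delta_K=0$, and letting $\varepsilon\to0$ and $K\to\infty$ at fixed $N$ gives $\hat R=J$ almost surely. This is Basu's theorem [3] for the order statistics, so Theorem 1 is a quantitative version of that result.

The proof starts from the fact that sampling with replacement is sampling without replacement followed by duplication. Consequently, the error $J_K-J$ is a U-statistic in $W$ whose kernel is the error of the duplicated permutation distribution. A U-statistic can be small only if the low-order Hoeffding components of its kernel are small. Refreshing suppresses the remaining, high-order components.

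### 3.2 Validity of Stable Pivots

Now let $N\to\infty$. The statistic, sample space, strata and distributions may all change with $N$. Consider three conditions:

- **(H)** Bounded heterogeneity: $\chi^2=O(1)$.
- **(U)** Local uniformity: $\delta_K\to0$ for each fixed $K$.
- **(S)** Stability: $\omega(\varepsilon_N,K_N)\to0$ whenever $\varepsilon_N\to0$ and $K_N\to\infty$.

Condition (H) always holds when the numbers of groups and strata are bounded.

**Theorem 2.** *Under (H), (U) and (S),*

$$\sup_t|\hat R(t)-J(t)|\to0\qquad\text{and}\qquad \hat p-\{1-J(T(Z))\}\to0$$

*in probability, whether or not any null hypothesis holds. In particular, if $T(Z)\Rightarrow J$ under a weak null, then $\mathbb P(\hat p\le\alpha)\to\alpha$ under that null, for every $\alpha\in(0,1)$.*

The permutation test therefore keeps its finite-sample level under the strong null and has, to first order, the same p-value as the asymptotic test. This also holds under alternatives, so power calculations and directional conclusions carry over. Because the theorem allows arbitrary sequences, its conclusions are uniform over any class on which its hypotheses are uniform.

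The law $J$ may depend on the mixtures. The theorem thus also justifies, for non-pivotal statistics satisfying these conditions, the heuristic that permuted data behave like a sample from the mixture [8, 11].

### 3.3 Statistics That Are Automatically Stable

Call a sequence of seedless statistics $V$ *tame* if it satisfies either of the following.

**(a) Bounded degree.** For some fixed $k$, $V$ is a sum of bounded functions of at most $k$ records each. For each fixed $K$, its unconditional second moment under sampling from the auxiliary population is $O(1)$. The summands and their bounds may depend on $N$ arbitrarily.

**(b) Bounded differences.** The mean of $V$ under $\mu$ is $O(1)$. Changing one record changes $V$ by at most $b_1=O(N^{-1/2})$. Every mixed second difference in two distinct records is at most $b_2=O(N^{-1})$ in absolute value.

**Theorem 3.** *Suppose that the groups overlap. Let $T^0=\Psi(V_1,\dots,V_d)$, where $\Psi:\mathbb R^d\to\mathbb R$ is a fixed continuous function and each $V_l$ is tame. Then $T^0$ satisfies (S).*

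*If $T^0$ also satisfies (U), the conclusions of Theorem 2 hold for every $T$ such that $T-T^0\to0$ in $\mu$-probability.*

Every hypothesis on the statistic in Theorem 3 is either deterministic or concerns sampling under a strong null.

For $k=1$, condition (U) is the bootstrap central limit theorem for a difference of means. For overlapping groups, this recovers the studentized tests of [8] and the AUC and false negative rate tests of [11].

For larger $k$, class (a) contains degenerate U- and V-statistics of any fixed order that satisfy the moment condition. Their kernels may involve shrinking bandwidths, many calibration bins or growing dimension. Class (b) contains, for example, a centered soft maximum at fixed temperature of $\sqrt N$-scaled mean differences between two groups of comparable size. This soft maximum may range over arbitrarily many uniformly bounded losses.

### 3.4 A General Recipe

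To justify the general algorithm of [11] for a new statistic, it suffices to verify three things:

1. The statistic has limit $J$ under the weak null.
2. It has the same limit, locally uniformly, under the strong null.
3. It is stable, for instance by Theorem 3.

Taking $J$ uniform on $[0,1]$ gives conditions under which an arbitrary asymptotic p-value may be permuted, as proposed in [13].

Continuous protected attributes are handled by conditioning on them. For i.i.d. attribute–record pairs, $\mathbb E\chi^2$ is at most Pearson's mean square contingency (Appendix A.1). So (H) holds in probability whenever that contingency is finite.

Theorem 1 also applies to the sign-flip distribution of a symmetric statistic, by treating the signs as the seed.

## 4 Sharpness of the Conditions

The example of Section 2.2 shows that (U) cannot be replaced by pointwise pivotality. For overlapping groups, that statistic satisfies (S). Indeed, $N^{-1/2}\sum(Z_i-1/2)$ and $N^{-1}\sum(Z_i-1/2)^2$ are tame, so the perturbation changes each by $o_P(1)$. We now examine the other two conditions.

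### 4.1 How Much Stability Is Needed

One might hope that a sufficiently accurate and uniform pivot needs no stability. The next theorem shows that it does, and locates the threshold.

**Theorem 4.** *Consider the two-sample problem with $n_A,n_B\to\infty$ and $J=\Phi$. Let $P\ne Q$ be continuous distributions on $\mathbb R$ that are not mutually singular. Fix $c>0$ and sequences with $1/K_N\le\varepsilon_N\to0$. Consider statistics such that $\omega(\varepsilon_N,K_N)\to0$ under $(P,Q)$ and, for all large $N$,*

$$\sup_{P',Q'}\ \sup_t\big|\mathbb P_{P',Q'}(T\le t)-\Phi(t)\big|\le N^{-c}. \tag{3}$$

*The first supremum is over all pairs of distributions on $\mathbb R$. Under $(P,Q)$, the following hold.*

*(a) If $\varepsilon_N\log N/\log K_N\to\infty$, every such statistic has $\mathbb P(\hat p\le\alpha)\to\alpha$.*

*(b) If $\varepsilon_N\log N/\log K_N\to0$, some such statistic has $\hat p\to0$ in probability.*

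The exponent $\varepsilon/\log(eK)$ in Theorem 1 therefore has the correct order. When $\varepsilon_N=1/K_N$, the critical fraction of altered records is of order $\log\log N/\log N$.

Taking $K_N=\lceil N^a\rceil$ with $a>0$ small shows why duplication appears in (S). Part (b) then applies however slowly $\varepsilon_N$ vanishes. A statistic can tolerate the refreshing of $\varepsilon_NN$ records and the duplication of order $N^{1-a}$ records, and still fail completely.

The statistic in (b) is pivotal under all pairs. It is therefore a counterexample for every weak null that contains $(P,Q)$.

### 4.2 Many Groups

Condition (H) cannot be removed, even when the number of groups grows slowly.

**Proposition 5.** *Let $g=g_N\to\infty$ divide $N$. There is a problem with $g$ groups and one stratum, and a statistic satisfying (U) and (S) with $J=\Phi$, whose permutation distribution is exactly $N(-1,1)$.*

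## 5 Related Work

Studentized permutation tests go back to Neuhaus [19] and Janssen [17]. The closest general result is that of Chung and Romano [8], who treat asymptotically linear estimators by coupling and contiguity with samples from the mixture. Extensions cover U-statistics [9], correlations [10], nonparametric rates [6] and conditional independence scores [1]. Fogarty [13] gives a general prepivoting theorem whose hypotheses include convergence of the permutation distribution, and verifies them for functions of asymptotically linear estimators. The area is surveyed in [21].

Bootstrap and permutation distributions have been shown to agree for Kolmogorov–Smirnov-type statistics [22] and for linear statistics [18]. Hoeffding's condition [16] is necessary and sufficient for convergence of the permutation distribution [8], but it requires the joint limit under two permutations of the same data. Theorem 2 shows that it follows from (H), (U) and (S). We know of no earlier result that derives it from i.i.d. sampling distributions for statistics of unspecified form.

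Several of our tools are borrowed. We use Hoeffding's decomposition and his reduction of V-statistics to U-statistics [15]. Refreshing is the noise operator of [4]. The interpolation step is analogous to the logarithmic convexity method for the backward heat equation [20]. Lemma 6 is a consequence of a permanent bound of Han and Niles-Weed [14]. Conditions on low-order derivatives, similar in spirit to class (b), were used to study the bootstrap in [2].

## 6 Conclusion

Asymptotic pivotality alone does not make a permutation test valid, even when it is uniform and accurate to a high polynomial order. Under bounded heterogeneity, it does once it is locally uniform and the statistic is stable. For stable statistics, an auditor can therefore justify a new metric with i.i.d. limit theory and need not derive a permutation limit theorem.

The results have two main limitations. Condition (U) involves discrete distributions, so a statistic that is pivotal only under smoothness assumptions must first be approximated as in Theorem 3. Also, the rates given by Theorem 1 are typically logarithmic, and statistics with known structure can have much faster ones.

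## Appendix

For functions of the records, $\|\cdot\|$ denotes the norm of $L^2(\mu)$. We index the auxiliary population by the tags, so that $W\circ I$ is a sample from it with replacement.

### A.1 The Density of the Permuted Data

**Lemma 6** (after [14]). *Let $\varepsilon\in[0,1]$ with $C_\varepsilon<\infty$, and put $\eta=\sqrt{1-\varepsilon}$. Let the records $Z'_i\sim\eta P_i+(1-\eta)\bar P_b$, $i\in B_b$, be independent. Then $\mathbb E|G(Z'\circ\pi)|\le C_\varepsilon\|G\|$ for every measurable $G$.*

*Proof.* By Cauchy–Schwarz, it suffices to show that the density $L$ of $Z'\circ\pi$ with respect to $\mu$ satisfies $\|L\|\le C_\varepsilon$. Both sides factor over the strata, so assume there is only one.

With $p_i'=\eta p_i+1-\eta$, we have $L(z)=\frac1{N!}\sum_\pi\prod_ip'_{\pi(i)}(z_i)$. Hence

$$\|L\|^2=\frac{\operatorname{per}(NA')}{N!},\qquad A'=\eta^2A+(1-\eta^2)N^{-1}\mathbf 1\mathbf 1^\top .$$

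The eigenvalues of $A'$ are $1$ and the numbers $\eta^2\lambda_r$.

Let $w$ be a circular complex Gaussian vector with covariance $NA'$. Wick's formula and the arithmetic–geometric mean inequality give

$$\operatorname{per}(NA')=\mathbb E\prod_i|w_i|^2\le\mathbb E\Big(\frac1N\sum_i|w_i|^2\Big)^N=\mathbb E\Big(E_0+\sum_r\eta^2\lambda_rE_r\Big)^N,$$

where the $E_r$ are independent standard exponentials. The last expression is $N!$ times the sum of all monomials of degree at most $N$ in the numbers $\eta^2\lambda_r$. That sum is at most $\prod_r(1-\eta^2\lambda_r)^{-1}=C_\varepsilon^2$. ∎

**Random attributes.** Suppose that the pairs $(X_i,Z_i)$ are i.i.d., with density $h$ relative to the product of their marginals. Let $\nu$ be the marginal law of a record, and put $h_i=h(X_i,z)$. Given the attributes,

$$1+\chi^2=\int\frac{\sum_ih_i^2}{\sum_ih_i}\,d\nu(z),$$

with $0/0=0$. For fixed $z$, the function $u(x)=\mathbb E\{N/(x+h_2+\dots+h_N)\}$ is decreasing on $(0,\infty)$, and $\mathbb E\,h_1u(h_1)\le1$. Under the probability measure $h_1\,d\mathbb P$, the variables $h_1$ and $u(h_1)$ are negatively correlated. So the integrand has mean $\mathbb E\,h_1^2u(h_1)\le\mathbb Eh_1^2$. Integrating over $z$ shows that $\mathbb E\chi^2\le\iint h^2-1$, the mean square contingency.

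### A.2 Proof of Theorem 1

Fix $t$. Averaging first over the seed, and then over $\pi$ and $j$, define

$$f(z)=\mathbb P\{T(z)\le t\}-J(t),\qquad F(z)=\mathbb Ef(z\circ\pi\circ j).$$

Then $|F|\le1$, and $F$ is symmetric within each stratum. Let $F=\sum_SF_S$ be its Hoeffding decomposition under $\mu$. Here $F_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. The components are orthogonal, so $\sum_S\|F_S\|^2\le1$.

**Step 1: The sampling error is a U-statistic with kernel $F$.** Let $\sigma$ map each stratum into its tags by a uniformly random injection, independently of everything else.

Given $j$, the restriction of $I$ to the range of $j$ is a uniformly random injection within each stratum, and $I=I\circ j$. Hence $\sigma\circ\pi\circ j$ has the same law as $I$. It follows that

$$\mathbb E\{F(W\circ\sigma)\mid W\}=\mathbb E\{f(W\circ I)\mid W\}=J_K(t)-J(t). \tag{4}$$

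By symmetry, $F_S$ is given by a kernel that depends only on the counts $k_b=|S\cap B_b|$. A set of tags with these counts lies in the range of $\sigma$ with probability

$$\theta_S=\prod_b\binom{N_b}{k_b}\Big/\binom{KN_b}{k_b}.$$

So these counts contribute $\prod_b\binom{KN_b}{k_b}$ terms to the left side of (4), each with squared norm $\theta_S^2\|F_S\|^2$. Terms belonging to different sets of tags are orthogonal. The second moment of (4) is therefore $\sum_S\theta_S\|F_S\|^2$.

The inequalities $(n/k)^k\le\binom nk\le(en/k)^k$ give $\theta_S\ge(eK)^{-|S|}$. Thus

$$\sum_S(eK)^{-|S|}\|F_S\|^2\le\delta_K^2. \tag{5}$$

**Step 2: Interpolation.** Let $\mathsf N_\eta$ be the Markov operator that keeps each record with probability $\eta$ and otherwise refreshes it. It multiplies $F_S$ by $\eta^{|S|}$, and $\mathsf N_\eta\mathsf N_\eta=\mathsf N_{\eta^2}$.

Take $\eta=\sqrt{1-\varepsilon}$, $G=\mathsf N_\eta F$ and $\gamma=\varepsilon/\log(eK)\le1$. Then $1-\varepsilon\le e^{-\varepsilon}=(eK)^{-\gamma}$. Hölder's inequality and (5) give

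$$\|G\|^2\le\sum_S(eK)^{-\gamma|S|}\|F_S\|^2\le\Big(\sum_S(eK)^{-|S|}\|F_S\|^2\Big)^\gamma\Big(\sum_S\|F_S\|^2\Big)^{1-\gamma}\le\delta_K^{2\gamma}.$$

**Step 3: Passing to the law of the data.** Let $\tilde R(t)=\mathbb P\{T(\tilde Z)\le t\mid Z\}$. Refreshing commutes in law with permutation within strata, so

$$\tilde R(t)-J(t)=\mathsf N_{1-\varepsilon}F(Z)=\mathsf N_\eta G(Z).$$

The function $G$ is symmetric within strata. With $Z'$ as in Lemma 6, Jensen's inequality gives

$$\mathbb E|\tilde R(t)-J(t)|\le\mathbb E|G(Z')|=\mathbb E|G(Z'\circ\pi)|\le C_\varepsilon\delta_K^\gamma .$$

**Step 4: Removing the perturbation.** Since $J$ is continuous,

$$\int|1\{x\le t\}-1\{y\le t\}|\,dJ(t)=|J(x)-J(y)|. \tag{6}$$

Hence $\mathbb E\int|\hat R-\tilde R|\,dJ\le\omega(\varepsilon,K)$. Combining this with Step 3,

$$\mathbb E\int|\hat R-J|\,dJ\le\omega(\varepsilon,K)+C_\varepsilon\delta_K^\gamma .$$

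Finally, suppose that $\hat R(t_0)-J(t_0)=x>0$. For $t\ge t_0$, we have $\hat R(t)-J(t)\ge x-\{J(t)-J(t_0)\}$. Since $J(t_0)+x\le1$, the integral of $|\hat R-J|$ against $dJ$ is at least $x^2/2$. Negative deviations are handled in the same way. Therefore

$$\Delta^2\le2\int|\hat R-J|\,dJ, \tag{7}$$

which proves the inequality. The two-sample bound on $C_\varepsilon$ follows from $1-(1-\varepsilon)\lambda\ge\max(\varepsilon,1-\lambda)$. ∎

### A.3 Proof of Theorem 2

Take $\varepsilon=1/K$. By (2), the second term in Theorem 1 is at most

$$2K^{\chi^2/2}\,\delta_K^{1/(K\log(eK))}.$$

By (H) and (U), this tends to zero for each fixed $K$. It therefore tends to zero along some sequence $K_N\to\infty$. Along that sequence, the first term tends to zero by (S). Hence $\mathbb E\Delta^2\to0$, and the remaining claims follow from (1). ∎

### A.4 Proof of Theorem 3

Let $X\sim\mu$. We first show that perturbing $X$ changes a tame statistic by $O(\sqrt{\varepsilon+1/K})$ in mean absolute value. Refreshing preserves $\mu$, so the two steps of the perturbation can be treated separately.

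**Class (a).** Applying the Hoeffding decomposition to each summand gives a pointwise identity

$$V(z)=\sum_{|S|\le k}\phi_S(z_S),$$

where each $\phi_S$ is bounded and integrates to zero in every argument.

The vector $X\circ j$ has the same law as $W\circ I$. On a set of at most $2k$ positions, the probability of any given pattern of equal tags is a polynomial in $1/K$ of degree at most $2k$. Its value at $1/K=0$ is one for the pattern with no ties and zero for every other pattern.

It follows that $\mathbb EV(X\circ j)^2$ is a polynomial in $1/K$ of degree at most $2k$, with constant term $\|V\|^2$. By assumption, it is $O(1)$ at $K=1,\dots,2k+1$. Lagrange interpolation then gives $\|V\|=O(1)$.

The mean squared change due to refreshing is

$$2\sum_S\{1-(1-\varepsilon)^{|S|}\}\|\phi_S\|^2\le2k\varepsilon\|V\|^2 .$$

For duplication, write $V(X\circ j)=V_{\rm fix}+V_{\rm move}+V_{\rm tie}$. The three terms collect the sets $S$ on which $j$ is, respectively, the identity, injective but not the identity, and not injective.

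By orthogonality,

$$\mathbb E\{V(X)-V_{\rm fix}\}^2\le(k/K)\|V\|^2 .$$

Let $n_i$ be the number of positions with tag $I_i$, and put $m_S=\prod_{i\in S}n_i$. Given $j$, terms of $V_{\rm move}$ with different images $j(S)$ are orthogonal, and at most $m_S$ terms have the image $j(S)$. By Cauchy–Schwarz,

$$\mathbb E(V_{\rm move}^2\mid j)\le\sum_{S\text{ moved}}m_S\|\phi_S\|^2 .$$

A moved set has $m_S\ge2$, so $m_S\le2(m_S-1)$. Given distinct tags on $S$, the variables $n_i-1$ are multinomial counts within each stratum. The mean of a product of $r$ different ones is at most $K^{-r}$. Thus $m_S$ has conditional mean at most $(1+1/K)^k$, and

$$\mathbb EV_{\rm move}^2\le2\{(1+1/K)^k-1\}\|V\|^2=O(1/K).$$

The triangle inequality now shows that $\mathbb EV_{\rm tie}^2=O(1)$ at $K=1,\dots,2k+1$. This quantity is also a polynomial in $1/K$ of degree at most $2k$. Its constant term is zero, because each of its terms requires a tie. By interpolation its coefficients are bounded, so it is $O(1/K)$ uniformly in $N$.

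**Class (b).** We use the following consequence of the Efron–Stein inequality [7]: a function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum c_i^2$.

Conditioning on the refreshed positions and on the retained records bounds the mean squared change due to refreshing by $\varepsilon Nb_1^2/2=O(\varepsilon)$.

For duplication, let $Y$ be the number of pairs with equal tags, so that $\mathbb EY\le N/(2K)$. Condition on $j$ and on the records whose tags are unique. The sizes $n\ge2$ of the remaining tag classes satisfy $\sum n^2\le4Y$. So both $V(X)$ and $V(X\circ j)$ have conditional variance at most $b_1^2Y$.

To compare their conditional means, detach positions from their classes one at a time, giving each an independent record. Consider a class of current size $n$, with all other records fixed. Let $u(x,y)$ be the value of $V$ when the detached position holds $y$ and the other $n-1$ hold $x$. For i.i.d. $x$ and $y$,

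$$|\mathbb E\{u(x,x)-u(x,y)\}|=\tfrac12|\mathbb E\{u(x,x)-u(x,y)-u(y,x)+u(y,y)\}|\le\tfrac12(n-1)b_2 .$$

Summing these bounds, the conditional means differ by at most $b_2Y/2$. Hence

$$\mathbb E|V(X)-V(X\circ j)|\le2b_1\sqrt{\mathbb EY}+\tfrac12b_2\,\mathbb EY=O(K^{-1/2}).$$

**Conclusion.** In both classes, $V(X)$ is tight. Since $J\circ\Psi$ is bounded and continuous, the perturbation changes $J(T^0(X))$ by an amount tending to zero in mean square when $\varepsilon_N\to0$ and $K_N\to\infty$.

Apply Lemma 6 with $\varepsilon=0$, taking $G(z)$ to be the mean absolute change at $z$. Since $C_0=O(1)$, this gives (S). Overlap also implies (H), because $C_0^2\ge e^{\chi^2}$. So under (U), Theorem 2 applies to $T^0$.

If $T-T^0\to0$ in $\mu$-probability, Lemma 6 gives

$$\mathbb E|J(T(Z\circ\pi))-J(T^0(Z\circ\pi))|\to0 .$$

By (6), the two permutation distributions merge in $L^1(dJ)$. By (7), $\Delta\to0$ in probability for $T$ as well. ∎

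### A.5 Proof of Theorem 4

**Part (a).** Condition (3) gives $\delta_K\le N^{-c}$ for every $K$. Since $C_\varepsilon\le C_0=O(1)$, the second term in Theorem 1 is

$$O\big(\exp\{-c\,\varepsilon_N\log N/\log(eK_N)\}\big)\to0 .$$

Thus $\Delta\to0$ in probability. Since (3) also gives $T(Z)\Rightarrow\Phi$, the claim follows from (1).

**Part (b).** We drop the subscript $N$ and take $N$ large. Put

$$\tau=\max(K^{-1/2},N^{-1/2}),\qquad k=\Big\lceil\frac{(8c+16)\log N}{\log(1/\tau)}\Big\rceil,\qquad\zeta=N^{-c-1}.$$

Then $\tau\to0$, $k=O(\log N)$ and $\tau^k\le N^{-8c-16}$. The hypothesis of (b), together with $\varepsilon\to0$, gives $k\varepsilon\to0$.

Partition $\mathbb R$ into $N^3$ intervals of equal $(P+Q)$-measure, called cells. Let $\mathcal C(z)$ be the set of cells occupied by $z$, and let

$$\mathcal E=\{z:|\mathcal C(z)|\ge(1-\tau)N\}.$$

Consider the Euclidean space whose coordinates are indexed by the $k$-element sets of cells. For $z\in\mathcal E$, let $v(z)$ be the unit vector with equal positive entries on the $k$-subsets of $\mathcal C(z)$ and zeros elsewhere. For $z\notin\mathcal E$, put $v(z)=0$.

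Let $\Gamma$ be a standard Gaussian vector in this space and $\xi$ a standard normal seed. With $D$ the Kolmogorov–Smirnov distance between the samples, define

$$U(z)=\langle\Gamma,v(z)\rangle+\xi\,1\{z\notin\mathcal E\},\qquad T=U+\zeta D .$$

We will show that some fixed value of $\Gamma$ has all the required properties.

**Step 1: The vector $v$ has a small mean under every pair.** We claim that, for all $(P',Q')$,

$$|\mathbb E_{P',Q'}\,v(Z)|^2\le N^{-4c-8}. \tag{8}$$

Let $M_x$ be the number of records in cell $x$. Put $q_x=\mathbb P(M_x\ge1)$ and $\beta=\sum_xq_x^2$.

Occupancy counts of independent balls are negatively associated [12]. In particular, $\mathbb E\prod_xf_x(M_x)\le\prod_x\mathbb Ef_x(M_x)$ whenever the $f_x$ are nonnegative and are all nondecreasing or all nonincreasing.

So all the cells of a $k$-set $S$ are occupied with probability at most $\prod_{x\in S}q_x$. Moreover, each squared entry of $v$ is at most $k!/(N/2)^k$. Hence

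$$|\mathbb Ev(Z)|^2\le\frac{k!}{(N/2)^k}\sum_{|S|=k}\prod_{x\in S}q_x^2\le(2\beta/N)^k .$$

If $\beta\le36\tau N$, this is at most $(72\tau)^k\le\tau^{k/2}$, which gives (8).

Suppose instead that $\beta>36\tau N$. Split the records into two parts, each containing at least a third of each group. Each part hits cell $x$ with probability at least $1-(1-q_x)^{1/3}\ge q_x/3$. So $\mathbb P(M_x\ge2)\ge q_x^2/9$.

Let $Y$ be the number of cells with at least two records. On $\mathcal E$, we have $Y\le\tau N$. By negative association,

$$\mathbb P(Z\in\mathcal E)\le e^{\tau N}\,\mathbb Ee^{-Y}\le e^{\tau N-\beta/18}\le e^{-\sqrt N}.$$

Since $|\mathbb Ev(Z)|\le\mathbb P(Z\in\mathcal E)$, (8) follows again.

**Step 2: Uniform pivotality.** Choose a smooth function $g_t$ with

$$1\{x\le t\}\le g_t(x)\le1\{x\le t+\zeta\},\qquad |g_t'|\le2/\zeta .$$

Regard $\mathbb E_{P',Q'}\,g_t(U)$, averaged over the data and the seed, as a function of $\Gamma$. Its mean over $\Gamma$ is $\int g_t\,d\Phi$, because $U(z)$ is standard normal for each fixed $z$. Its gradient is $\mathbb E\{g_t'(U)v(Z)\}$. Since $v$ has nonnegative entries, (8) bounds the norm of this gradient by $2\zeta^{-1}N^{-2c-4}$.

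An $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $\zeta$ with probability at most $2\exp\{-\zeta^2/(2\ell^2)\}$ [7]. Here that bound is $2e^{-N^4/8}$.

The law of $U$ depends on $(P',Q')$ only through their cell probabilities. These pairs of probability vectors have a $\zeta/N$-net in total variation of size $\exp\{O(N^3\log N)\}$. Moving to the nearest net point changes the law of $U$ by at most $\zeta$ in total variation.

Take a union bound over this net and over $t\in\zeta\mathbb Z\cap[-N,N]$, and use monotonicity for the other values of $t$. With $\Gamma$-probability tending to one,

$$\sup_{P',Q'}\sup_t|\mathbb P_{P',Q'}(U\le t)-\Phi(t)|=O(\zeta).$$

Since $|T-U|\le\zeta$ and $\zeta=o(N^{-c})$, condition (3) follows.

**Step 3: Stability.** Each cell has probability at most $2N^{-3}$ under $P$, under $Q$ and under their mixture. With probability tending to one, all original and fresh records therefore lie in distinct cells.

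By Markov's inequality, more than $\tau N$ positions are overwritten by duplicates with probability at most $1/(K\tau)\to0$. Outside these two exceptional events, both $Z\circ\pi$ and $\tilde Z$ lie in $\mathcal E$.

Let $Y'$ be the number of positions refreshed or overwritten, so that $\mathbb EY'\le2\varepsilon N$. Outside the exceptional events,

$$\langle v(Z\circ\pi),v(\tilde Z)\rangle\ge\binom{N-Y'}k\Big/\binom Nk\ge1-\frac{kY'}N .$$

The mean over $\Gamma$ of $\{U(Z\circ\pi)-U(\tilde Z)\}^2$ is then at most $2kY'/N$. Consequently,

$$\mathbb E_\Gamma\,\omega(\varepsilon,K)\le o(1)+\zeta+\sqrt{4k\varepsilon}\to0 .$$

By Markov's inequality and Step 2, we can fix $\Gamma$ for each $N$ so that (3) holds and $\omega(\varepsilon,K)\to0$.

**Step 4: Rejection.** With probability tending to one, $Z\in\mathcal E$. On this event, $U(Z\circ\pi)$ does not depend on $\pi$, so $\hat p$ is the permutation p-value of $D$.

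By the Glivenko–Cantelli theorem, $D(Z)$ converges to a positive constant. Given $Z$, each permuted group is a simple random sample from the pooled data. At each point, its empirical distribution function is unbiased for the pooled one and has variance at most $1/\{4\min(n_A,n_B)\}$. By monotonicity the convergence is uniform, so $D(Z\circ\pi)\to0$ in probability. Therefore $\hat p\to0$ in probability. ∎

### A.6 Proof of Proposition 5

Let group $x\in\{1,\dots,g\}$ consist of $N/g$ records, all equal to $x$. Define

$$h(x,y)=1\{x=y\}-\frac1g,\qquad H(z)=\frac1N\sum_{i,l}h(z_i,z_l),\qquad T=\xi-1\{H\le1/2\},$$

where $\xi$ is a standard normal seed. The quantity $NH$ is the sum of the squared deviations of the pooled counts from $N/g$. So $H\ge0$ and $H(Z\circ\pi)=0$, and the permutation distribution is $N(-1,1)$.

To check (S), put $M=KN$. Two positions share a tag with probability $1/M$. Otherwise, their contribution to $H(\tilde Z)$ has mean zero unless neither source record was refreshed. This gives

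$$\mathbb EH(\tilde Z)=\Big(1-\frac1g\Big)\Big\{1+\frac{N-1}M-\Big(1-\frac1M\Big)(1-\varepsilon)^2\Big\}\le2\varepsilon+\frac1K .$$

Markov's inequality now gives (S).

To check (U), sample i.i.d. from any distribution $R$ on $\{1,\dots,g\}$. Put $u=\sum_x(R_x-1/g)^2$ and $y=(N-1)u$. Then $\mathbb EH=1-1/g+y$. The variance formula for a U-statistic of order two gives

$$\operatorname{Var}H\le4Nu\,(g^{-1}+\sqrt u)+2(u+g^{-1})=O\{(1+y)^2(g^{-1}+N^{-1/2})\}.$$

By Chebyshev's inequality, $\mathbb P(H\le1/2)\to0$ uniformly in $R$. Hence $T=\xi$ with probability tending to one, uniformly in $R$, and (U) holds. ∎
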